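# The size of the smallest catalyst: finite conditions and complex zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability vector $\mathbf x$ that is not majorized by $\mathbf y$ may still satisfy $\mathbf x\otimes\mathbf z\prec\mathbf y\otimes\mathbf z$ for some catalyst $\mathbf z$. We estimate the least catalyst dimension $d$ of each such pair. The errors are controlled by an explicit condition number $\kappa$, which does not involve the Rényi gaps of finite nonzero order. First, finitely many systems of linear inequalities determine $d$ up to a factor $2\kappa^{12}$. For rational data they give a succinct description of a catalyst this close to optimal, in time polynomial in $\kappa$, $\ln d$ and the input length. Second, we bound $\ln d$ from both sides by the complex zeros of $\sum_i y_i^s-\sum_i x_i^s$, as Turgut conjectured. When the zeros near the real axis are separated, the bounds differ by an amount depending only on $\kappa$. Third, deciding whether a catalyst of a given dimension exists is NP-complete when the dimension is written in unary. The dimension estimates also hold for thermo-majorization.

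## I. Introduction

An auxiliary system can make a forbidden process possible and emerge from it unchanged. This happens both in the manipulation of entangled pure states [1, 2] and in the thermodynamics of small systems [3]. In both settings the unassisted processes are described by majorization, and the assisted ones by catalytic majorization, or *trumping*. Since a catalyst has to be prepared and stored, its size decides whether the assisted process can be carried out.

Klimesh [4] and Turgut [5] characterized trumping by a continuum of Rényi entropy inequalities. Elkouss, Maity, Nema and Strelchuk [6] asked for a finite replacement and found finitely many sufficient inequalities. They noted that their test misses some trumping pairs, produces no catalyst and gives no bound on its dimension.

Three older questions concern this dimension. Turgut conjectured that the resources a catalyst needs can be estimated from the *complex* orders at which the two Rényi entropies agree [5, Sec. IV]. Klimesh asked how fast the least dimension grows near the boundary of the trumping region [4, Sec. XI]. Bandyopadhyay and Roychowdhury asked whether the existence of a catalyst of given dimension is NP-complete [7]. That problem has a polynomial algorithm when the catalyst dimension is fixed [8], and some general lower bounds on the dimension are known [9].

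The closest work is by Kim and Lee [10]. For fixed system dimension and entries bounded below, they prove that the worst pair with entropy margin $\epsilon$ has $\ln d=\Theta(\epsilon^{-1/2})$. They obtain the same order near a transverse quadratic contact with the boundary. Their efficient construction has $\ln d=O(1/\epsilon)$. They leave open the optimal constants, the efficient synthesis of a catalyst adapted to one pair, and boundary points with several contacts or degenerate contacts.

Here we treat individual pairs in every dimension.

- Theorem 1 gives finite conditions that are necessary for a catalyst of dimension $D$ and sufficient for one of dimension $\lceil\kappa^{12}D\rceil$. Here $\kappa$ is the condition number of Definition 1. The resulting catalyst is within $O(\ln\kappa)$ qubits of the optimum, however large the optimum is.
- Theorem 2 proves a quantitative form of Turgut's conjecture. An isolated zero $s$ near the real axis costs a factor $\exp(\pi|\mathrm{Re}\,s|/\mathrm{Im}\,s)$ in dimension, up to factors controlled by $\kappa$.
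- Theorem 3 answers Klimesh's question along segments ending at full-rank boundary points where only inequalities of finite nonzero order are tight. For quadratic contacts it gives $d$ itself up to a bounded factor.
- Theorem 4 proves NP-completeness, and Theorem 5 treats thermal operations.

## II. Majorization and catalytic majorization

Let $P_n$ be the set of probability vectors of length $n$ with nonincreasing entries. A pure state with Schmidt vector $\mathbf x$ can be converted by LOCC into one with Schmidt vector $\mathbf y$ exactly when $\mathbf x\prec\mathbf y$ [1].

**Fact 1** [11]. *$\mathbf x\prec\mathbf y$ if and only if $\sum_i(y_i-t)_+\ge\sum_i(x_i-t)_+$ for all $t>0$.*

Write $d(\mathbf x,\mathbf y)$ for the least length of a probability vector $\mathbf z$ with $\mathbf x\otimes\mathbf z\prec\mathbf y\otimes\mathbf z$, and write $\mathbf x\prec_T\mathbf y$ if such a vector exists. Summing over nonzero entries, put
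$$
\zeta(s)=\sum_i y_i^s-\sum_i x_i^s,\qquad \Delta(s)=\frac{\zeta(s)}{s(s-1)}. \tag{1}
$$
For vectors with positive entries, $\Delta$ is entire. Its value at $0$ is $\sum_i\ln(x_i/y_i)$, and its value at $1$ is the Shannon gap $H_1(\mathbf x)-H_1(\mathbf y)$.

**Fact 2** [4, 5]. *For distinct $\mathbf x,\mathbf y\in P_n$ with positive entries, $\mathbf x\prec_T\mathbf y$ if and only if $\Delta(p)>0$ for all real $p$.*

We use the convolution form of trumping [5, 10, 12]. Fix $\mathbf x\ne\mathbf y$, with zero entries allowed. Let $t_1>\dots>t_k$ be the positive numbers whose multiplicities in the two vectors differ. Let $c_i$ be the multiplicity of $t_i$ in $\mathbf y$ minus that in $\mathbf x$, rescaled by a common positive factor so that $\sum_i|c_i|=1$. Then $\sum_ic_it_i=0$, so $k\ge2$. Put $\lambda_i=\ln(t_1/t_i)$, $\Lambda=\lambda_k$, $c_0=-\sum_{i\ge1}c_i$, and
$$
g(v)=\sum_{i=1}^kc_i(e^{v-\lambda_i}-1)_+=-\sum_{i=1}^kc_i\min\{e^{v-\lambda_i},1\}. \tag{2}
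$$
This function vanishes for $v\le0$ and equals $c_0$ for $v\ge\Lambda$. Each of $\sup|g|$, $\sup|g'|$ and $\int|g'|$ is at most $1$. If $z_j\propto e^{-v_j}$ for $1\le j\le d$, the substitution $t\propto e^{-v}$ in Fact 1 gives
$$
\mathbf x\otimes\mathbf z\prec\mathbf y\otimes\mathbf z\iff g*\mu_{\mathbf z}\ge0,\qquad \mu_{\mathbf z}=\frac1d\sum_j\delta_{v_j}. \tag{3}
$$

Call the pair *admissible* if $c_1>0$ and one of the following holds.

- *The rank drops:* $c_0>0$. In this case put $\gamma=c_0$.
- *The ranks are equal:* $c_0=0$, $c_k>0$ and $\gamma:=\int g=\sum_ic_i\lambda_i>0$. In this case put $\tilde g(v)=g(\Lambda-v)$.

Every trumping pair is admissible. This follows by examining $g*\mu_{\mathbf z}$ at the two ends of its support and, when $c_0=0$, by integrating it.

**Definition 1.** A *condition number* of an admissible pair is any
$$
\kappa\ge\max\{10,\ k,\ \Lambda,\ 1/c_1,\ 1/\lambda_2,\ 1/\gamma\}.
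$$
For equal ranks we also require $\kappa\ge1/c_k$ and $\kappa\ge1/(\lambda_k-\lambda_{k-1})$. We write $\delta=1/\kappa$.

The reciprocal gaps play the role of the parameters $r$ and $s$ of [6]. For rational vectors of total bit length $L$, one can take $\ln\kappa=O(L)$. From (2),
$$
g(v)\ge\delta v/2\qquad(0\le v\le\delta), \tag{4}
$$
and the same bound holds for $\tilde g$. Throughout, $C$ denotes an absolute constant that may change from line to line.

## III. A finite set of conditions for trumping with a catalyst of given size

We first show that the integer multiplicities in (3) cost only a power of $\kappa$. The idea of creating a strict margin and then rounding appears in [5]. Define
$$
I_\theta(\alpha,\beta)=\begin{cases}[\alpha+\theta,\ \beta+\Lambda-\theta]&\text{if the ranks are equal},\\ [\alpha+\theta,\ \infty)&\text{if the rank drops}.\end{cases}
$$

**Lemma 1.** *Let $\nu$ be a probability measure on $[\alpha,\beta]$ with continuous distribution function $F$. Let $d$ be a positive integer, and suppose $g*\nu\ge1/d$ on $I_\delta(\alpha,\beta)$. Then any points $v_1,\dots,v_d\in[\alpha,\beta]$ with $(j-1)/d\le F(v_j)\le j/d$ define a catalyst $z_j\propto e^{-v_j}$.*

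*Proof.* The distribution functions of $\nu$ and $\mu_{\mathbf z}$ differ by at most $1/d$. Integration by parts and $\int|g'|\le1$ give $|g*\nu-g*\mu_{\mathbf z}|\le1/d$. Hence $g*\mu_{\mathbf z}\ge0$ on $I_\delta(\alpha,\beta)$. Outside this set every term $g(v-v_j)$ is nonnegative, by (4). ∎

**Lemma 2.** *Let $D\ge1$ and $\eta=\kappa^{-12}/D$. Suppose a probability measure $\nu_+$ on $[0,\infty)$ satisfies*
$$
g*\nu_+\ge0,\qquad \nu_+[0,\delta/8]\ge1/D. \tag{5}
$$
*If the ranks are equal, suppose also that some $\nu_-$ satisfies (5) for $\tilde g$. Then there is a probability density $\mu$ on an interval $[0,B]$, with $B\le20\kappa^2+64\kappa^4\ln D$, such that $g*\mu\ge8\eta$ on $I_{\delta/4}(0,B)$. In particular, $d(\mathbf x,\mathbf y)\le\lceil\kappa^{12}D\rceil$.*

*Proof.* Put $\ell=4\kappa^2$ and $\Gamma(v)=\int_{-\infty}^vg$. If the rank drops, the integral of $g$ over any subinterval of $[0,\infty)$ of length at least $\ell$ is at least $\gamma(\ell-\kappa)-\kappa\ge1$. So in both cases $\Gamma\ge-\kappa$ everywhere and $\Gamma\ge\delta$ on $[\ell,\infty)$.

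We cut $\nu_+$ at the first place where its mass grows slowly. Let $j\ge2$ be the least integer with
$$
\nu_+[0,j\ell]\le(1+1/\ell)\,\nu_+[0,(j-1)\ell].
$$
Then $(1+1/\ell)^{j-2}\le D$, so $j\le2+2\ell\ln D$. Put $V_+=j\ell$, and let $X_+$ have the law of $\nu_+$ conditioned on $[0,V_+]$. The choice of $j$, and the geometric growth before it, give
$$
\Pr(X_+>V_+-\ell)\le1/\ell,\qquad \mathbb E(V_+-X_+)=\int_0^{V_+}\Pr(X_+\le u)\,du\le\ell(\ell+2).
$$
We claim that
$$
\mathbb E\,\Gamma(v-X_+)\ge\eta_0:=\frac1{256\kappa^3D}\qquad(v\ge\delta/4). \tag{6}
$$
For $v\le V_+$ the left side is $(\Gamma*\nu_+)(v)/\nu_+[0,V_+]$. The function $\Gamma*\nu_+$ is nondecreasing by (5). At $v=\delta/4$ it is at least $\Gamma(\delta/8)/D\ge\eta_0$, by (4). For $v\ge V_+$ the left side of (6) is at least $(1-1/\ell)\delta-\kappa/\ell\ge\delta/2$. This proves the claim.

For equal ranks, define $\tilde\Gamma$, $V_-$ and $X_-$ in the same way from $\tilde g$ and $\nu_-$. If the rank drops, put $V_-=X_-=0$. Let $B=V_++V_-+\ell$ and $m(u)=\Pr(X_+\le u\le B-X_-)$. Then
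$$
(g*m)(v)=\mathbb E\,\Gamma(v-X_+)-\mathbb E\,\Gamma(v-B+X_-).
$$
There are three cases.

- If $v\le V_++\ell$, the second term vanishes and (6) applies.
- If $v\ge V_++\ell$ and the ranks are equal, the first term is $\gamma$. The difference is then $\mathbb E\,\tilde\Gamma(B+\Lambda-v-X_-)$, and the analogue of (6) applies.
- If $v\ge V_++\ell$ and the rank drops, the difference is an average of integrals of $g$ over subintervals of $[0,\infty)$ of length at least $\ell$. It is therefore at least $1$.

Thus $g*m\ge\eta_0$ on $I_{\delta/4}(0,B)$. Also $\int m\le\ell+2\ell(\ell+2)\le48\kappa^4$. Since $\kappa\ge10$, the density $\mu=m/\int m$ has the stated margin. Lemma 1 gives the last assertion. ∎

We now define the finite conditions. Given $D\ge1$, put
$$
\eta=\kappa^{-12}/D,\qquad A=\lceil\ln(1/\eta)\rceil,\qquad h=\frac{\delta}{8A^2},\qquad\sigma=Ah.
$$
Let $\mathcal N_\sigma$ be the centred Gaussian density of variance $\sigma^2$, let $g_\sigma=g*\mathcal N_\sigma$, and let $a_j=g_\sigma(jh)$. The system $\mathsf L(D,N)$, in the unknowns $w_0,\dots,w_N$, is
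$$
w_j\ge0,\qquad\sum_jw_j=1,\qquad\sum_ja_{i-j}w_j\ge4\eta. \tag{7}
$$
The last inequality is imposed for the integers $i$ with $ih\in I_{\delta/2}(0,Nh)$ and $ih\le Nh+\Lambda+\delta$.

**Theorem 1.** *Let $(\mathbf x,\mathbf y)$ be admissible with condition number $\kappa$, and let $D\ge1$.*

1. *If $d(\mathbf x,\mathbf y)\le D$, then $\mathsf L(D,N)$ has a solution for some $N\le8\kappa^7A^3$.*
2. *If some $\mathsf L(D,N)$ has a solution, then $\mathbf x\prec_T\mathbf y$ and $d(\mathbf x,\mathbf y)\le\lceil\kappa^{12}D\rceil$.*
3. *For rational $\mathbf x\prec_T\mathbf y$ and integer $\kappa$, one can compute a description of a catalyst of dimension at most $2\kappa^{12}d(\mathbf x,\mathbf y)$. Computing the description, or any specified entry up to a common normalization, takes time polynomial in $\kappa$, $\ln d(\mathbf x,\mathbf y)$ and the input length.*

*Proof.* We have $A\ge28$, so $e^{-A^2/4}\le\eta^7$. Every error below is at most a small multiple of this number, and $\approx$ denotes equality up to $\eta^2$.

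For $\sigma'\ge\sigma/\sqrt2$ and real $u$, Poisson summation gives
$$
\Bigl|h\sum_{j\in\mathbb Z}\mathcal N_{\sigma'}(jh-u)-1\Bigr|\le3e^{-\pi^2A^2}.
$$
We also have the identity
$$
\mathcal N_\sigma(v-t)\,\mathcal N_\sigma(t-u)=\mathcal N_{\sqrt2\sigma}(v-u)\,\mathcal N_{\sigma/\sqrt2}\bigl(t-\tfrac{u+v}2\bigr).
$$
Sum it over $t\in h\mathbb Z$ and convolve with $g$ in either variable. Since $|g|\le1$, for all real $u,v$ we obtain
$$
h\sum_jg_\sigma(v-jh)\mathcal N_\sigma(jh-u)\approx g_{\sqrt2\sigma}(v-u)\approx h\sum_i\mathcal N_\sigma(v-ih)g_\sigma(ih-u). \tag{8}
$$
Since $\delta/8=A\sigma$, the Gaussians here, whether continuous or sampled, have mass at most $2e^{-A^2/4}$ beyond distance $\delta/8$ from their centres.

(1) Let $\mathbf z$ be a catalyst of dimension at most $D$. The measure $\mu_{\mathbf z}$ and its reflection, each translated to start at $0$, satisfy the hypotheses of Lemma 2. Take the resulting density $\mu$ and translate it by $\delta/8$. Put $N=\lfloor(B+\delta/4)/h\rfloor$, which is at most $8\kappa^7A^3$.

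Let $w_j$ be proportional to $h(\mu*\mathcal N_\sigma)(jh)$ for $0\le j\le N$. The omitted lattice points lie farther than $\delta/8$ from the support of $\mu$. Hence (8) gives
$$
\sum_ja_{i-j}w_j\approx(g*\mu*\mathcal N_{\sqrt2\sigma})(ih).
$$
For each $i$ in (7), we have $g*\mu\ge8\eta$ within distance $\delta/8$ of $ih$. So (7) holds, even with $7\eta$ in place of $4\eta$.

(2) Let $w$ be a solution. If the rank drops and $ih>Nh+\Lambda+\delta$, then $a_{i-j}\approx c_0\ge\delta$ for all $0\le j\le N$. Thus in both cases the inequality in (7) holds for every $ih\in I_{\delta/2}(0,Nh)$.

Let $\nu$ be the mixture $\sum_jw_j\mathcal N_{\sqrt2\sigma}(\cdot-jh)$ conditioned on $[-\delta/8,Nh+\delta/8]$. By (8),
$$
(g*\nu)(v)\approx h\sum_i\mathcal N_\sigma(v-ih)\sum_ja_{i-j}w_j.
$$
The inner sums are bounded by $1$ in absolute value. It follows that $g*\nu\ge3\eta$ on $I_{5\delta/8}(0,Nh)$. This set contains $I_\delta(-\delta/8,Nh+\delta/8)$, so Lemma 1 applies with $d=\lceil1/\eta\rceil$.

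(3) Try $D=1,2,4,\dots$ and, for each, all $N\le8\kappa^7A^3$. The $a_j$ are explicit combinations of exponentials and error functions. Compute them to within $\eta$, and solve the resulting rational linear program with $5\eta$ on the right side. The estimates above also tolerate an error of one index in the upper end of the range of $i$.

By the proof of (1), the search succeeds at some $D\le2d(\mathbf x,\mathbf y)$. Any solution found has true margin at least $4\eta$, so the construction in (2) applies. Its weights describe $\nu$, whose distribution function $F$ is $1/\sigma$-Lipschitz. For a specified $j$, bisection finds in polynomial time a rational $e^{-v_j}$ satisfying the condition of Lemma 1. ∎

The catalyst is exact, although it is found by approximate computation. Parts 1 and 2 also show that an admissible pair is trumping if and only if one of the systems (7) is feasible.

## IV. Catalyst size from the complex zeros

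Let $\mathcal Z_+$ be the zeros of $\zeta(s)$ in the sector $0<\arg s\le\pi/4$, listed with multiplicity. For equal ranks, define $\mathcal Z_-$ in the same way from $\zeta(-s)$. If the rank drops, let $\mathcal Z_-$ be empty. Put
$$
Z_\pm=\sum_{s\in\mathcal Z_\pm}\frac{\mathrm{Re}\,s}{\mathrm{Im}\,s},\qquad Z=\max\{Z_+,Z_-\}.
$$
A subfamily of $\mathcal Z_+$ or of $\mathcal Z_-$ is *separated* if any two of its members satisfy
$$
\bigl|\ln|s/s'|\bigr|\ge\sqrt{\arg s}+\sqrt{\arg s'}.
$$
Let $Z^*$ be the largest sum of $\mathrm{Re}\,s/\mathrm{Im}\,s$ over a separated subfamily. A single zero always forms such a subfamily.

**Theorem 2.** *Let $\mathbf x\prec_T\mathbf y$ and $\mathbf x\ne\mathbf y$. Then $|\mathcal Z_\pm|\le Ck\ln^2\kappa$, and*
$$
\max\Bigl\{\pi Z^*,\ \frac{Z}{C\ln(k\ln\kappa)}\Bigr\}-Ck\ln^2\kappa\ \le\ \ln d(\mathbf x,\mathbf y)\ \le\ \pi Z+Ck\ln^3\kappa. \tag{9}
$$
*In particular, if in each of $\mathcal Z_\pm$ the zeros of argument at most $1/144$ are separated, then*
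$$
\ln d(\mathbf x,\mathbf y)=\pi Z+O(k\ln^3\kappa). \tag{10}
$$

*Proof.* The estimates are proved in Appendix A. Lemma 3 counts the zeros. Proposition 1 constructs measures $\nu_\pm$ satisfying (5) with $\ln D=\pi Z+Ck\ln^3\kappa$, so Lemma 2 gives the upper bound. Proposition 2 gives both lower bounds. Each zero of argument greater than $1/144$ contributes at most $144$ to $Z$, which yields (10). ∎

We apply this to the boundary of the trumping region. Let $\mathbf y,\mathbf x^0,\mathbf x^1\in P_n$ have positive entries, with $\mathbf x^1\prec_T\mathbf y$ and $\mathbf x^1\ne\mathbf y$. Put $\mathbf x^\epsilon=(1-\epsilon)\mathbf x^0+\epsilon\mathbf x^1$. Let $\Delta_\epsilon$ be the function (1) of the pair $(\mathbf x^\epsilon,\mathbf y)$, and let $\dot\Delta=\partial_\epsilon\Delta_\epsilon|_{\epsilon=0}$.

**Theorem 3.** *Suppose that $x^0_1<y_1$, $x^0_n>y_n$, $\Delta_0(0)>0$ and $\Delta_0\ge0$ on $\mathbb R$. Suppose that $\Delta_0$ has at least one real zero. Denote its distinct real zeros by $p_j$ and their largest multiplicity by $2m$. Then, as $\epsilon\downarrow0$,*
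$$
\ln d(\mathbf x^\epsilon,\mathbf y)=\Theta(\epsilon^{-1/(2m)}).
$$
*If $m=1$, then*
$$
d(\mathbf x^\epsilon,\mathbf y)=\Theta\bigl(e^{\mathcal A/\sqrt\epsilon}\bigr),\qquad
\mathcal A=\pi\max_\pm\sum_{j:\ \pm p_j>0}|p_j|\sqrt{\frac{\Delta_0''(p_j)}{2\dot\Delta(p_j)}}. \tag{11}
$$
*The implied constants depend on $\mathbf y,\mathbf x^0,\mathbf x^1$.*

*Proof.* For real $p$, the value $\Delta(p)$ is concave in $\mathbf x$. Hence $\Delta_\epsilon\ge\epsilon\Delta_1>0$ on $\mathbb R$, and $\dot\Delta(p_j)\ge\Delta_1(p_j)>0$. By Fact 2, $\mathbf x^\epsilon\prec_T\mathbf y$.

The hypotheses allow a single $\kappa$ for all small $\epsilon$. The zeros in $\mathcal Z_\pm$ are then bounded in number and, by (A2), in modulus. Those approaching the real axis tend to the points $|p_j|$. The others contribute $O(1)$ to $Z$.

Suppose $\Delta_0(s)=b_j(s-p_j)^{2m_j}+\cdots$, where $b_j>0$. By the implicit function theorem, the equation $\Delta_\epsilon(s)=0$ near $p_j$ is equivalent to
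$$
\epsilon=-\frac{b_j}{\dot\Delta(p_j)}(s-p_j)^{2m_j}\bigl(1+O(s-p_j)\bigr).
$$
The right side is a power series with real coefficients. The $2m_j$ solutions have imaginary parts of exact order $\epsilon^{1/(2m_j)}$. Since $p_j\ne0$, the first claim follows from (9).

If $m_j=1$, then $s-p_j$ is a real power series in $i\sqrt\epsilon$. For the solution in the upper half-plane,
$$
\mathrm{Re}\,s=p_j+O(\epsilon),\qquad \mathrm{Im}\,s=\sqrt{\epsilon\dot\Delta(p_j)/b_j}\,\bigl(1+O(\epsilon)\bigr).
$$
For small $\epsilon$, these zeros form separated subfamilies of $\mathcal Z_\pm$. So $\pi Z$ and $\pi Z^*$ both equal $\mathcal A/\sqrt\epsilon+O(1)$, and (9) gives (11). ∎

## V. Hardness of finding the exact minimum

**Fact 3** [13, 14]. *For every constant $c>1$, the following problem is NP-hard. Given nonempty subsets $S_1,\dots,S_m$ of a finite set $U$ and an integer $K\le m$, distinguish the case in which $K$ of the sets partition $U$ from the case in which every cover of $U$ uses at least $cK$ sets.*

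**Theorem 4.** *For rational $\mathbf x,\mathbf y$ and an integer $D$ in unary, deciding whether $d(\mathbf x,\mathbf y)\le D$ is NP-complete. Approximating $d(\mathbf x,\mathbf y)$ within any constant factor is NP-hard. Both hardness statements hold under the promise that $\mathbf x\prec_T\mathbf y$.*

*Proof.* Once the orderings of the entries of $\mathbf x\otimes\mathbf z$ and $\mathbf y\otimes\mathbf z$ are fixed, the catalysts form a rational polytope. A vertex is a certificate of polynomial length, so the problem is in NP.

Take an instance from Fact 3 with integer $c\ge3$. Assign the first $|U|$ primes to the elements of $U$, and let $P$ be their product. Let $b_i$ be the product of the primes in $S_i$. Put $b_0=1/P$ and $\xi=P^{-cK}/(4cK)$, and define
$$
\mathbf y\propto(1,1)\oplus\bigoplus_{i=0}^m b_i(1+\xi,1-\xi),\qquad
\mathbf x\propto(1+\xi,1-\xi)\oplus\bigoplus_{i=0}^m b_i(1,1).
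$$
These vectors have polynomial bit length. For real $p$, the value $\zeta(p)$ is a positive multiple of
$$
\bigl[(1+\xi)^p+(1-\xi)^p-2\bigr]\Bigl[\sum_ib_i^p-1\Bigr].
$$
The first factor divided by $p(p-1)$ is positive by strict convexity, including its limits at $0$ and $1$. The second is positive because $b_0<1<b_1$. Thus $\mathbf x\prec_T\mathbf y$ by Fact 2.

Let $T_b(t)=(\xi b-|t-b|)_+$. By Fact 1, an unnormalized positive vector $\mathbf z$ is a catalyst exactly when
$$
\sum_{i,j}T_{b_iz_j}(t)\ge\sum_jT_{z_j}(t)\qquad\text{for all }t>0. \tag{12}
$$

Suppose $S_{i_1},\dots,S_{i_K}$ partition $U$. Put $z_0=1$ and $z_j=b_{i_j}z_{j-1}$, so that $b_0z_K=z_0$. Each term on the right of (12) is matched by a different term on the left. Hence $d\le K+1$.

Conversely, suppose (12) holds for a vector of length at most $cK$. Taking $t=z_j$ shows that for every $j$ there are $i$ and $j'$ with
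$$
z_j/(b_iz_{j'})\in(1-\xi,1+\xi).
$$
The map $j\mapsto j'$ has a cycle. Multiplying around it gives a nonempty product $\Pi$ of at most $cK$ of the $b_i$, with
$$
|1/\Pi-1|\le2cK\xi<P^{-cK}.
$$
The denominator of $1/\Pi$ is at most $P^{cK}$, so $\Pi=1$. Therefore $b_0$ occurs in $\Pi$, and the other factors give a cover of $U$ by fewer than $cK$ sets.

The two cases of Fact 3 thus give $d\le K+1$ and $d>cK\ge\frac c2(K+1)$, respectively. Since $c$ is arbitrary, both claims follow. ∎

## VI. Catalyst size in the second laws of thermodynamics

Consider two states that are block diagonal in energy. Let $\mathbf y$ list the eigenvalues of the initial state and $\mathbf x$ those of the target, both indexed by energy level. Let $\boldsymbol\tau$ be the Gibbs vector at inverse temperature $\beta$. Conversion by thermal operations, to arbitrary accuracy, is governed by thermo-majorization [15]:
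$$
\sum_j(y_j-t\tau_j)_+\ge\sum_j(x_j-t\tau_j)_+\qquad\text{for all }t>0. \tag{13}
$$
Define $t_i$ and $c_i$ by restricting the signed measure $\sum_j\tau_j(\delta_{y_j/\tau_j}-\delta_{x_j/\tau_j})$ to $(0,\infty)$ and normalizing its total variation. We assume that this restriction is nonzero. Define $g$, admissibility and $\kappa$ as before, and put $\zeta(s)=\sum_ic_it_i^s$. Let $d$ be the least dimension of a catalyst with trivial Hamiltonian for which the joint system satisfies (13).

**Theorem 5.** *With these definitions, parts 1 and 2 of Theorem 1 and all of Theorem 2 hold for arbitrary positive real Gibbs weights. Moreover, suppose that a block-diagonal catalyst of dimension $d'$, with energies in an interval of length $E$, makes the joint system satisfy (13). Then*
$$
d\le\lceil\kappa^{12}d'e^{\beta E}\rceil.
$$
*Consequently, the lower bounds in (9) also hold for $\ln d'+\beta E$.*

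*Proof.* The proofs of those statements use (2), (3) and $\sum_ic_it_i=0$. They never use the rationality of the $c_i$.

For a catalyst with eigenvalues $z_j$ and Gibbs weights $\tau'_j$, the joint condition (13) reads
$$
\sum_{j:\ z_j>0}\tau'_j\,g(v-v_j)\ge0\quad\text{for all }v,\qquad v_j=\ln(\tau'_j/z_j).
$$
For a trivial Hamiltonian this is (3). In general it implies admissibility, and each $\tau'_j$ is at least $e^{-\beta E}/d'$. After normalization and translation, the measure $\sum_j\tau_j'\delta_{v_j}$ and its reflection satisfy the hypotheses of Lemma 2 with $D=d'e^{\beta E}$. ∎

No rational approximation of the Gibbs state is needed.

## VII. Examples

We write $a^{\times m}$ for $m$ copies of the entry $a$.

*A closing Shannon gap.* In dimension $27$, take
$$
\mathbf y=\tfrac1{96}(16,\ 4^{\times18},\ 1^{\times8}),\qquad \mathbf x^0=\tfrac1{96}(8^{\times7},\ 2^{\times20}).
$$
Then $\zeta(s)=96^{-s}(2^s-1)(2^s-2)^3$. The only real zero of $\Delta_0$ is a double zero at $1$, and $\Delta_0''(1)=(\ln2)^3/6$. Mix $\mathbf x^0$ with a small amount of the uniform vector, and let $H$ be the resulting Shannon gap in nats. Since $H=\epsilon\dot\Delta(1)+O(\epsilon^2)$, Theorem 3 gives
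$$
d=\Theta\Bigl(\exp\Bigl[\pi\sqrt{(\ln2)^3/(12H)}\Bigr]\Bigr).
$$

*A catalyst with exponentially more qubits than the system.* In dimension $27m+3$, take
$$
\mathbf y\propto(16^{\times m},\ 4^{\times(18m+1)},\ 1^{\times(8m+2)}),\qquad \mathbf x\propto(8^{\times7m},\ 2^{\times(20m+3)}).
$$
Now
$$
\zeta(s)=(96m+6)^{-s}(2^s-1)(2^s-2)\bigl[m(2^s-2)^2+1\bigr].
$$
The pair is trumping by Fact 2, and $\kappa$ can be chosen independently of $m$. The set $\mathcal Z_-$ is empty, and $\mathcal Z_+$ consists of the single point $\log_2(2+i/\sqrt m)$. By (10),
$$
\log_2d=2\pi\sqrt m+O(1).
$$

## VIII. Discussion

The real zeros of $\Delta$ decide whether a catalyst exists, and the nearby complex zeros control its size. Separated near-violations of the Rényi inequalities multiply the dimension when their orders have the same sign. Of the positive and negative orders, only the more expensive side matters.

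Several limitations remain. The algorithm of Theorem 1 is polynomial in $\kappa$, which can be exponential in the input length, and its exponents have not been optimized. The hard instances of Theorem 4 have exponentially large $\kappa$, so a better approximation may be possible for well-conditioned pairs. The search over $D$ does not terminate when there is no catalyst, so it does not decide unrestricted trumping. Finally, when many zeros cluster, the explicit bounds (9) can differ by a logarithmic factor. Theorem 1 still determines $\ln d$ to within $O(\ln\kappa)$ in that case, but we have no closed formula for it.

## References

[1] M. A. Nielsen, Phys. Rev. Lett. **83**, 436 (1999).

[2] D. Jonathan and M. B. Plenio, Phys. Rev. Lett. **83**, 3566 (1999).

[3] F. Brandão, M. Horodecki, N. Ng, J. Oppenheim and S. Wehner, Proc. Natl. Acad. Sci. USA **112**, 3275 (2015).

[4] M. Klimesh, arXiv:0709.3680.

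[5] S. Turgut, arXiv:0707.0444; J. Phys. A **40**, 12185 (2007).

[6] D. Elkouss, A. G. Maity, A. Nema and S. Strelchuk, *A finite sufficient set of conditions for catalytic majorization*, Commun. Phys. **9**, 164 (2026); arXiv:2502.20588.

[7] S. Bandyopadhyay and V. Roychowdhury, arXiv:quant-ph/0107101; Phys. Rev. A **65**, 042306 (2002).

[8] X. Sun, R. Duan and M. Ying, arXiv:quant-ph/0311133.

[9] Y. R. Sanders and G. Gour, Phys. Rev. A **79**, 054302 (2009); M. Grabowecky and G. Gour, Phys. Rev. A **99**, 052348 (2019).

[10] J. Kim and J. Lee, *Sharp rank costs of sharing entanglement catalysts*, arXiv:2612.50162.

[11] A. W. Marshall and I. Olkin, *Inequalities: Theory of Majorization and Its Applications* (Academic Press, 1979).

[12] R. Pereira and S. Plosker, J. Phys. A **46**, 225302 (2013).

[13] M. Bellare, S. Goldwasser, C. Lund and A. Russell, Proc. 25th ACM STOC, 294 (1993).

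[14] S. Arora, L. Babai, J. Stern and Z. Sweedyk, J. Comput. Syst. Sci. **54**, 317 (1997).

[15] M. Horodecki and J. Oppenheim, Nat. Commun. **4**, 2059 (2013).

[16] H. G. Diamond and M. Essén, J. Math. Anal. Appl. **63**, 463 (1978).

[17] W. Bergweiler and A. Eremenko, Ann. Acad. Sci. Fenn. Math. **40**, 375 (2015).

[18] A. Eremenko and A. Fryntov, *Remarks on the Obrechkoff inequality*, Proc. Amer. Math. Soc. **144**, 703 (2016).

## Appendix A: Proof of Theorem 2

Positive multipliers go back to Poincaré for polynomials; see [16] for convolutions. Kim and Lee [10] use sine kernels and a smoothing step for their upper bound, and a bound on integrated curvature for their lower bound. We use both devices. To obtain matching constants, we track the mass of the multiplier at its endpoint and compare curvature with zeros through Green's identity. The saddle-point and potential-theoretic arguments are in the spirit of [17, 18].

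### 1. Preliminary results

For $\mathrm{Re}\,s>0$, the Laplace transform of $g$ is
$$
G(s)=\int_0^\infty g(v)e^{-sv}\,dv=\frac{f(s)}{s(s-1)},\qquad f(s)=\sum_{i=1}^kc_ie^{-\lambda_is}. \tag{A1}
$$
The function $f$ has the same zeros as $\zeta$. Since a catalyst exists, transforming (3) shows that $G>0$ on $(0,\infty)$.

For equal ranks, the transform of $\tilde g$ is $e^{-\Lambda s}f(-s)/(s(s+1))$. Its numerator, like $f$, has constant term at least $\delta$, other exponents in $[\delta,\kappa]$, and coefficients of total modulus $1$. Everything below applies equally with the denominator $s(s+1)$. We therefore treat only $g$, and write $s_j=p_j+i\theta_j$, $1\le j\le J$, for the members of $\mathcal Z_+$.

For equal ranks, put $g_0=g$ and $r=2$. If the rank drops, put $g_0=g'$ and $r=1$. Then $|g_0|\le1$ and $g_0$ is supported in $[0,\kappa]$. Its transform $G_0$, which equals $G$ or $sG$, is entire, and $G_0(0)=\gamma\in[\delta,\kappa]$. With $r_0=\kappa^{-3}/2$, direct estimates give
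$$
\begin{aligned}
&|G_0'(s)|\le\kappa^2\ \text{ and }\ |G_0(s)-\gamma|\le\gamma/2&&(|s|\le r_0),\\
&|f(s)-c_1|\le e^{-\kappa}\le c_1/2&&(\mathrm{Re}\,s\ge\kappa^2).
\end{aligned} \tag{A2}
$$
Hence $r_0<|s_j|<2\kappa^2$ and $\theta_j\le\kappa^2$, and $J$ is finite. Put $a=r_0/2$ and
$$
R_0(s)=(s+2)^rG_0(s),\qquad
\mathcal B(s)=\prod_{j=1}^J\frac{(s-s_j)(s-\bar s_j)}{(s+2a+s_j)(s+2a+\bar s_j)},\qquad
R=\frac{R_0}{32\kappa\,\mathcal B}.
$$

**Lemma 3.** *We have $J\le Ck\ln^2\kappa$. As a function of $w=s+a$, the function $R$ is analytic and bounded by $1$ on $\mathrm{Re}\,w>0$. It has no zeros in $|\mathrm{Im}\,w|<\frac12\mathrm{Re}\,w$, and $R\ge\kappa^{-Ck}$ for real $w>0$.*

*Proof.* On $\mathrm{Re}\,s\ge-a$ we have $|R_0|\le32\kappa$. For $|s|\le2$ this follows from $|G_0|\le2\kappa$, and for $|s|\ge2$ from $|f|\le2$. The function $\mathcal B$ is a finite Blaschke product for this half-plane, formed from zeros of $R_0$. The maximum principle gives $|R|\le1$.

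Next we use a finite-difference argument of Turán type. Let $p\ge r_0$, and let $T$ be translation by $p/k$. Then
$$
\Bigl[\prod_{i=2}^k(T-e^{-\lambda_ip/k})f\Bigr](p)=c_1\prod_{i=2}^k(1-e^{-\lambda_ip/k})\ge\delta\,(\kappa^{-5}/4)^{k-1}.
$$
The coefficients of this operator have total modulus at most $2^{k-1}$. So some $p'\in[p,2p]$ satisfies
$$
R_0(p')\ge|f(p')|\ge\kappa^{-6k}. \tag{A3}
$$
Since $|R|\le1$, we get $\mathcal B(p')\ge\kappa^{-8k}$. Every factor of $\mathcal B(p')$ is at most $1$. A zero with $p\le|s_j|\le2p$ contributes a factor at most
$$
1-\frac{4p'p_j}{|p'+s_j|^2}\le\frac56.
$$
Each dyadic annulus therefore contains at most $Ck\ln\kappa$ of the $s_j$. There are $O(\ln\kappa)$ relevant annuli, which proves the bound on $J$.

The stated sector in $w$ lies in $\{|\mathrm{Im}\,s|\le\mathrm{Re}\,s\}\cup\{|s|\le r_0\}$, so $R$ has no zeros there. Thus $-\ln|R|$ is a nonnegative harmonic function on that sector. By (A2) and (A3), every interval $[q,2q]$ of the positive $w$-axis contains a point where this function is at most $8k\ln\kappa$. Harnack's inequality, whose constant is independent of $q$ by scaling, completes the proof. ∎

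**Lemma 4.** *Let $K\ge1$. Let $R(w)$ be analytic and bounded by $1$ on $\mathrm{Re}\,w>0$, without zeros in $|\mathrm{Im}\,w|<\frac12\mathrm{Re}\,w$. Suppose it is real and at least $e^{-K}$ for $w>0$. Then, for every integer $N\ge CK$, the function $R(w)w^{-N}$ is the Laplace transform of a nonnegative function on $[0,\infty)$.*

*Proof.* For $N\ge2$ the inverse transform is
$$
\varrho(v)=\frac1{2\pi i}\int_{\mathrm{Re}\,w=q}R(w)w^{-N}e^{wv}\,dw.
$$
It is real and independent of $q>0$, and it vanishes for $v\le0$.

For $|z|\le1/3$, write $\ln[R(q(1+z))/R(q)]=L(z)=\sum_{j\ge1}L_jz^j$. Since $\mathrm{Re}\,L\le K$, the Borel–Carathéodory inequality gives $|L_j|\le2K3^j$. Thus $|L_1|\le6K$, and $|L(z)-L_1z|\le36K|z|^2$ for $|z|\le1/6$.

Fix $v>0$ and $N\ge200K$. The number $L_1=qR'(q)/R(q)$ is real and continuous in $q$, so we can choose $q$ with $qv=N-L_1$. Then $\varrho(v)$ is a positive multiple of
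$$
\sqrt N\int_{\mathbb R}\frac{R(q(1+it))}{R(q)}(1+it)^{-N}e^{it(N-L_1)}\,dt. \tag{A4}
$$
The range $|t|>1/6$ contributes at most $\pi\sqrt Ne^K(37/36)^{1-N/2}$. On the remaining range, put $t=u/\sqrt N$. The integrand has modulus at most $e^{-u^2/4}$ and equals
$$
\exp\bigl[-u^2/2+O(Ku^2/N+|u|^3/\sqrt N)\bigr].
$$
By dominated convergence, (A4) tends to $\sqrt{2\pi}$ along every sequence of data $(R,K,N,v)$ with $N/K\to\infty$. It is therefore positive whenever $N/K$ exceeds an absolute constant. ∎

### 2. The upper bound

**Proposition 1.** *There is a probability measure $\nu$ on $[0,\infty)$ with $g*\nu\ge0$ and*
$$
\nu[0,\delta/8]\ge\exp(-\pi Z_+-Ck\ln^3\kappa).
$$

*Proof.* By Lemmas 3 and 4, there is an integer $N$ with $2J+3\le N\le Ck\ln^2\kappa$ such that $R(s)(s+a)^{-N}$ is the transform of a nonnegative function. Define
$$
S_j(s)=\int_0^{\pi/\theta_j}e^{p_jv}\,\frac{\sin\theta_jv}{\theta_j}\,e^{-sv}\,dv=\frac{1+e^{(p_j-s)\pi/\theta_j}}{(s-s_j)(s-\bar s_j)},
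$$
$$
S_0(s)=\frac{(s+2)^r}{(s+a)^N}\prod_{j=1}^J(s+2a+s_j)(s+2a+\bar s_j).
$$
For $j\ge1$, $S_j$ is the transform of a nonnegative function. The numerator of $S_0$ is a polynomial in $s+a$ with positive coefficients and degree less than $N$. So $S_0/S_0(0)$ is the transform of a mixture of sums of at most $N$ independent exponential variables of rate $a$.

Let $\nu$ be the probability measure with transform $\prod_{j=0}^JS_j(s)/S_j(0)$. We have
$$
G_0(s)\prod_{j=0}^JS_j(s)=32\kappa\,\frac{R(s)}{(s+a)^N}\prod_{j=1}^J\bigl(1+e^{(p_j-s)\pi/\theta_j}\bigr).
$$
Each factor on the right is the transform of a positive measure. Thus $g_0*\nu\ge0$. It follows that $g*\nu\ge0$, by integration when the rank drops.

It remains to estimate the mass near $0$. Put $\epsilon=\kappa^{-2}/(8(N+J))$, so that $\epsilon\ge\kappa^{-C}$ and $\theta_j\epsilon\le1$. Each exponential variable is at most $\epsilon$ with probability at least $a\epsilon/2$. The $j$th sine kernel has mass at least $\epsilon^2/\pi$ on $[0,\epsilon]$, and its total mass is
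$$
S_j(0)\le2r_0^{-2}e^{\pi p_j/\theta_j}.
$$
If every summand is at most $\epsilon$, their sum is at most $\delta/8$. By independence,
$$
\nu[0,\delta/8]\ge e^{-\pi Z_+}\kappa^{-C(N+J)}.
$$
Since $N+J\le Ck\ln^2\kappa$, this is the claim. ∎

### 3. The lower bounds

Let $\mathbf z$ be a catalyst of dimension $d$, with $\mu_{\mathbf z}$ translated to start at $0$. Let $M$ be the transform of $\mu_{\mathbf z}$, so that $M(0)=1$ and $M(p)\ge1/d$ for $p>0$. The product $\Psi=GM$ is the transform of the nonnegative function $g*\mu_{\mathbf z}$. Hence $\psi=\ln\Psi$ is convex and decreasing on $(0,\infty)$, and $|\Psi(s)|\le\Psi(\mathrm{Re}\,s)$. For an interval $I$, put
$$
\Omega(I)=\int_{\ln p\in I}p\,\psi''(p)\,dp.
$$

**Lemma 5.** *Let $p_-=e^{-3}r_0$ and $p_+=2e^3\kappa^2$. Then*
$$
\Omega_0:=\Omega([\ln p_-,\ln p_+])\le\ln d+C\ln\kappa.
$$

*Proof.* Integration by parts and $\psi'\le0$ give
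$$
\Omega_0\le-\psi(p_+)+\psi(p_-)-p_-\psi'(p_-).
$$
By (A2), $-\psi(p_+)\le\ln d+C\ln\kappa$. In the other two terms, write $\psi=\ln G+\ln M$. The contribution of $\ln M$ is at most $\ln M(0)=0$, by convexity. The contribution of $\ln G$ is at most $C\ln\kappa$, by (A2). ∎

**Lemma 6.** *Let $0<3\alpha\le b\le1$ and $u_0\in\mathbb R$. For $s=e^{u+i\varphi}$, put*
$$
W(s)=\alpha-\varphi+\frac{\alpha}{b^2}\bigl[\varphi^2-(u-u_0)^2\bigr],\qquad \mathcal D=\{0<\varphi<2\alpha,\ W>0\}.
$$
*Then*
$$
\sum_{s_j\in\mathcal D}W(s_j)\le\frac{\alpha^2}{4\pi}\Bigl(1+\frac{C\alpha^2}{b^2}\Bigr)\,\Omega([u_0-2b,u_0+2b]).
$$

*Proof.* The function $W$ is harmonic. It is strictly decreasing in $\varphi\in[0,2\alpha]$ and negative at $\varphi=2\alpha$. So $\mathcal D$ is bounded by a real segment and a smooth arc on which $W=0$. On $\mathcal D$ we have $|u-u_0|<b$, and hence $|\ln\mathrm{Re}\,s-u_0|<2b$.

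Put $U(s)=\psi(\mathrm{Re}\,s)-\ln|\Psi(s)|\ge0$. Both $U$ and its gradient vanish on the real axis, and
$$
\nabla^2U=\psi''(\mathrm{Re}\,s)-2\pi\sum_{\Psi(s')=0}\delta_{s'}.
$$
The outward derivative of $W$ on the arc is negative, so Green's identity gives
$$
\int_{\mathcal D}W\,\nabla^2U=-\int_{\rm arc}U\,\partial_nW\ge0.
$$
If a zero lies on the arc, lower $W$ by a small constant and pass to the limit. Every $s_j$ is a zero of $\Psi$, so
$$
2\pi\sum_{s_j\in\mathcal D}W(s_j)\le\iint_{\mathcal D}W(p+it)\,\psi''(p)\,dt\,dp.
$$
On $\mathcal D$ we have $W\le\alpha'-\varphi$, where $\alpha'=\alpha(1+4\alpha^2/b^2)$. With $t=p\tan\varphi$, the integral of $W$ over $t$ is at most
$$
p\int_0^{\alpha'}(\alpha'-\varphi)\sec^2\varphi\,d\varphi=-p\ln\cos\alpha'\le\frac{p\alpha^2}2\Bigl(1+\frac{C\alpha^2}{b^2}\Bigr).
$$
Integrating against $\psi''(p)\,dp$ proves the lemma. ∎

**Proposition 2.** *Every separated subfamily $\mathcal S$ of $\mathcal Z_+$ satisfies*
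$$
\pi\sum_{s_j\in\mathcal S}\frac{p_j}{\theta_j}\le\ln d+Ck\ln^2\kappa.
$$
*Moreover, $Z_+\le C\ln(k\ln\kappa)\,(\ln d+Ck\ln^2\kappa)$.*

*Proof.* Write $\varphi_j=\arg s_j$, so that $p_j/\theta_j\le1/\varphi_j$. All intervals used below lie in $[\ln p_-,\ln p_+]$.

If $\varphi_j\le1/144$, apply Lemma 6 with $\alpha=2\varphi_j$, $b=\sqrt{\varphi_j}/2$ and $u_0=\ln|s_j|$. Since $W(s_j)\ge\varphi_j$, we obtain
$$
\Omega\bigl([\ln|s_j|-\sqrt{\varphi_j},\ \ln|s_j|+\sqrt{\varphi_j}]\bigr)\ge\frac{\pi}{\varphi_j(1+C\varphi_j)}\ge\frac{\pi p_j}{\theta_j}-C.
$$
For a separated family these intervals have disjoint interiors. Each remaining zero has $p_j/\theta_j\le144$. Summing gives $\pi\sum_{\mathcal S}p_j/\theta_j\le\Omega_0+CJ$, and Lemmas 3 and 5 give the first claim.

For the second claim, let $0<\varphi\le1/6$ and take $\alpha=2\varphi$ and $b=1$. A zero with $\varphi_j\le\varphi$ and $\bigl|\ln|s_j|-u_0\bigr|\le1/2$ has $W(s_j)\ge\alpha/4$. Sum Lemma 6 over the integers $u_0$ that lie within $1/2$ of some $\ln|s_j|$. The intervals have bounded overlap, so
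$$
\#\{j:\varphi_j\le\varphi\}\le C\varphi\,\Omega_0.
$$
Order the zeros by increasing argument. Then $1/\varphi_j\le C\Omega_0/j+6$ for every $j$, and therefore
$$
Z_+\le C\Omega_0\ln(J+2)+6J.
$$
Lemmas 3 and 5 complete the proof. ∎
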